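\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{The Dosing Problem Determines the Patient in a Reaction-Diffusion Model of Anti-Abeta Treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the reaction-diffusion model of anti-amyloid therapy of Lee, Kao, Li, Dan, Wu and Hao, the drug acts uniformly in space and its benefit is measured by the total amyloid load. Neither the control nor the objective refers to any location. It is therefore unclear how much of a patient's spatial data can matter for dosing.

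We prove that all of it matters. Consider constant diffusivity and smooth domains in dimension two or three whose boundaries contain no line segment. For every nonconstant bounded initial scan, the objective functional determines the diffusivity, the growth rate, and the domain and scan up to a rigid motion. No genericity is assumed. The optimal doses for time-dependent side-effect weights determine the same data.

For constant diffusivity on arbitrary Lipschitz domains in any dimension, we characterize all pairs of patients with the same objective. For bounded measurable diffusivity, we prove uniqueness under an explicit generic condition on the scan.
\end{abstract}

\section{Introduction}

In Alzheimer's disease, amyloid-beta (A$\beta$) plaques build up unevenly across the brain. Antibodies such as lecanemab and donanemab remove plaque but can cause serious side effects \cite{vanDyck,Mintun}. Choosing a dose is thus an optimal control problem, and it has been studied with ordinary differential equations in \cite{HLP}.

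Lee, Kao, Li, Dan, Wu and Hao \cite{Lee}, building on the chemotherapy model of \cite{YKM}, use instead a Fisher--KPP equation posed on the patient's brain and initialized by a PET scan. They study uniqueness of the optimal dose for large side-effect weights, and they argue from simulations that treatment planning should use spatial information. Yet their dose is the same at every point, and their objective sees only the total load. How much spatial information can such a problem depend on? Without the quadratic term in the equation, it depends only on the growth rate and the initial total load. Without diffusion, it depends only on the growth rate and the histogram of the scan. One might expect some coarse summary of the patient to suffice in general.

In this study, we show that diffusion and saturation together lose essentially nothing. Call two patients \emph{equivalent} if they have the same objective functional. This holds exactly when they share an optimal dose for all large time-dependent weights (Lemma~\ref{lem:forms}). We prove three results.
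\begin{itemize}
\item For constant diffusivity, on arbitrary Lipschitz domains in any dimension, two patients are equivalent if and only if their models are isomorphic after lumping together the points that the dynamics cannot separate (Theorem~\ref{thm:class}).
\item Suppose in addition that the dimension is two or three, the scans are nonconstant, and the boundaries are smooth and contain no line segment. Then equivalent patients differ by a rigid motion (Theorem~\ref{thm:main}). This is our main result. It covers all real-analytic boundaries, and it allows symmetric or discontinuous scans and arbitrary eigenvalue multiplicities. It fails in dimension $16$.
\item For bounded measurable diffusivity on Lipschitz domains, the same conclusion holds under an explicit condition on the scans, which is generic (Theorem~\ref{thm:rough}).
\end{itemize}

The identifiability results for Fisher--KPP equations that we know of assume a known domain and use spatially resolved data, such as point values, snapshots or boundary traces \cite{RC,KR,CR}. Linear scalar invariants generally fail to determine a shape \cite{GWW,BDK}. That nonlinearity can help in inverse problems is an idea of Kurylev, Lassas and Uhlmann \cite{KLU}; see \cite{KLL} for reaction-diffusion equations. The closest result in spirit is that of Tzou \cite{Tzou}, who recovers a manifold from nonlinear waves observed at a single point. Here nothing is localized, the initial state is unknown, and there are no propagating singularities to follow. Theorem~\ref{thm:class} is an infinite-dimensional relative of Sussmann's uniqueness theorem for minimal realizations \cite{Sussmann}, with the stronger conclusion that the isomorphism acts on physical space. Arendt \cite{Arendt} and Arendt, Biegert and ter Elst \cite{ABE} showed that an order isomorphism intertwining two heat semigroups comes from an isometry. Our main task is to construct such a map from scalar data.

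The proof has three steps. First, the response to doses determines the response to every spatially uniform reaction term. Second, rapidly oscillating reactions measure the gradient and Hessian of a state without erasing other information stored in it. Third, flatness of the ambient space recovers the Laplacian from these measurements. The last step adapts an observation from the theory of singular Riemannian foliations, where the mean curvature of the leaves is recovered from transverse data \cite{AR,LR}.

In \S\ref{sec:problem} we set up the problem. In \S\ref{sec:reactions} we pass from doses to arbitrary reactions, and in \S\ref{sec:class} we classify equivalent patients. The uniqueness theorems and examples are in \S\ref{sec:unique}. Two technical lemmas are proved in the appendix.

\section{Problem Formulation}\label{sec:problem}

A \emph{patient} is a quadruple $(\Omega,D,\rho,u_0)$. Here $\Omega\subset\R^d$ is a bounded connected Lipschitz domain, the diffusivity $D\in L^\infty(\Omega)$ satisfies $D\ge\theta$ for some $\theta>0$, and the growth rate $\rho$ is a positive constant. The scan $u_0\in L^\infty(\Omega)$ is nonnegative and not zero. Under a dose $C(t)$, the concentration $u=u_C$ solves the model of \cite{Lee},
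\begin{equation}\label{eq:model}
\begin{cases}
u_t-\nabla\cdot(D\nabla u)=\rho(1-u)u-C(t)u & \text{in }\Omega\times(0,T),\\
\partial_n u=0 & \text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0 & \text{in }\Omega.
\end{cases}
\end{equation}
Fix $T,M>0$, which may be arbitrarily small, and let $\U=\{C\in L^\infty(0,T):0\le C\le M\}$. The total load, the burden and the objective are
\[
m_C(t)=\int_\Omega u_C(x,t)\,dx,\qquad \B(C)=\int_0^Tm_C\,dt,\qquad \J_\alpha(C)=\B(C)+\int_0^T\alpha C^2\,dt.
\]
The weight $\alpha$ is constant in \cite{Lee}. We allow any positive $\alpha\in L^\infty(0,T)$.

\begin{definition}
Two patients $(\Omega_j,D_j,\rho_j,u_{0,j})$, $j=1,2$, are \emph{equivalent} if $\J^1_\alpha=\J^2_\alpha$ on $\U$. They are \emph{congruent} if $\rho_1=\rho_2$ and some rigid motion $\Phi$, possibly orientation reversing, satisfies $\Phi(\Omega_2)=\Omega_1$, $D_2=D_1\circ\Phi$ and $u_{0,2}=u_{0,1}\circ\Phi$.
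\end{definition}

Equivalence does not depend on $\alpha$, and congruent patients are equivalent.

\subsection{Preliminaries and Notation}

We treat both patients at once on the disjoint union $X=\Omega_1\sqcup\Omega_2$, regarding $D$, $\rho$ and $u_0$ as functions on $X$. Functions and $\sigma$-algebras are taken modulo null sets. We write $f_j=f|_{\Omega_j}$ and
\[
\br{f}=\int_{\Omega_1}f\,dx-\int_{\Omega_2}f\,dx,\qquad \Gamma(f)=D|\nabla f|^2.
\]

Let $L=\nabla\cdot D\nabla$ with Neumann conditions, and let $P_t=e^{tL}$. We use the following standard facts \cite{Davies,Ouhabaz}. The semigroup $P_t$ is symmetric, Markov, and strongly continuous on $L^1$ and $L^2$, and $P_t1=1$. On each $\Omega_j$ it has a positive kernel, bounded for $t\le1$ by $Kt^{-d/2}e^{-|x-y|^2/Kt}$. Hence for $t>0$ it is compact on $L^2$ and maps $L^2$ to $L^\infty$. It follows that $z\mapsto P_z$ is holomorphic on $\operatorname{Re}z>0$ as a family of operators on $L^\infty$.

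If $v$ is bounded and in the domain of $L$, and $G$ is smooth, then
\begin{equation}\label{eq:chain}
P_\epsilon G(v)-G(v)=\int_0^\epsilon P_s\big[G'(v)Lv+G''(v)\Gamma(v)\big]\,ds\quad\text{in }L^1.
\end{equation}
To see this, test the weak chain rule against $P_s\psi$ with $\psi\in L^\infty$, and integrate in $s$.

For $0\le k\in L^1(0,T)$, let $v_k$ solve
\begin{equation}\label{eq:v}
v_k(t)=P_tu_0-\rho\int_0^te^{\rho s}k(s)\,P_{t-s}\big[v_k(s)^2\big]\,ds.
\end{equation}
Then $0\le v_k\le\|u_0\|_\infty$. For a bounded $C$ of either sign,
\[
u_C(t)=e^{\rho t}k(t)v_k(t),\qquad\text{where }k(t)=\exp\Big(-\int_0^tC\Big).
\]
Equation \eqref{eq:v} is polynomial in $(k,v)$, and its linearization in $v$ is an invertible Volterra equation. By the implicit function theorem, $k\mapsto v_k$ is real-analytic near every $k\ge0$, from the $L^1$ norm to the supremum norm.

\section{From Doses to Arbitrary Reactions}\label{sec:reactions}

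We begin by showing that the objective, the load curves and the optimal doses carry the same information.

\begin{lemma}[Three Forms of Equivalence]\label{lem:forms}
The following conditions are equivalent.
\begin{enumerate}
\item[(i)] The two patients are equivalent.
\item[(ii)] $m^1_C=m^2_C$ on $[0,T]$ for every $C\in\U$.
\item[(iii)] There is $\alpha_0$ such that $\J^1_\alpha$ and $\J^2_\alpha$ have a common minimizer in $\U$ for every weight $\alpha\ge\alpha_0$ in $L^\infty(0,T)$.
\end{enumerate}
They imply that $\rho_1=\rho_2$ and that $\br{v_k(t)}=0$ for all $k\ge0$ and $t\in[0,T]$.
\end{lemma}

\begin{proof}
Suppose first that $\B^1-\B^2$ equals a constant $\beta$ on $\U$. Then
\[
\int_0^Tk(t)\,\br{e^{\rho t}v_k(t)}\,dt=\beta
\]
for all $k$ that are $C^1$-close to $e^{-Mt/2}$ and satisfy $k(0)=1$. Analytic continuation along segments extends this to all nonnegative $k\in C^1$ with $k(0)=1$. By density it holds for all nonnegative $k\in L^1$, and $k=0$ gives $\beta=0$. Replace $k$ by $k1_{[0,t]}$ and differentiate in $t$. This gives $\br{e^{\rho t}v_k(t)}=0$ for positive $k$, and hence for all $k\ge0$. So (i) and (ii) hold. For $k=0$ we get $e^{\rho_1t}\int u_{0,1}=e^{\rho_2t}\int u_{0,2}$. Thus $\rho_1=\rho_2$, and the last assertion follows.

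Clearly (ii) implies (i). Since $\B$ is weak-$*$ continuous on $\U$, minimizers exist, so (i) implies (iii). It remains to show that (iii) makes $\B^1-\B^2$ constant.

As in \cite[\S3]{Lee}, we have $\B'(C)\eta=-\int_0^TQ_C\eta\,dt$, where $Q_C=\int_\Omega u_Cp\,dx$ and
\[
-p_t=Lp+(\rho-2\rho u_C-C)p+1,\qquad p(T)=0.
\]
The comparison principle and Gr\"onwall's inequality give a constant $K$ such that, for all $C\in\U$,
\[
K^{-1}(T-t)\le Q_C(t)\le K(T-t),\qquad |\B''(C)[\eta,\eta]|\le K\|\eta\|_{L^2}^2.
\]
Let $C=(T-t)c(t)$ with $\epsilon\le c\le2\epsilon$, and put $\alpha=Q^1_C/(2C)$. For small $\epsilon$, this weight is bounded and exceeds $\max(\alpha_0,K)$, and $0<C<M$ a.e. Then $C$ is a critical point of the strictly convex functional $\J^1_\alpha$, so it is its only minimizer. By (iii) it minimizes $\J^2_\alpha$ as well, and therefore $Q_C^2=2\alpha C=Q_C^1$. Hence $\B^1-\B^2$ is constant on this convex set of doses. By analyticity it is constant on the space $(T-t)L^\infty(0,T)$, and by $L^1$ density it is constant on $\U$.
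\end{proof}

A \emph{word} with $n$ heat steps is a map on $L^\infty(X)$ of the form
\[
W=G_n\circ P_{t_n}\circ G_{n-1}\circ\cdots\circ P_{t_1}\circ G_0,\qquad t_i\ge0,
\]
where the continuous real functions $G_i$ act pointwise. Let $N_a(y)=y/(1+ay)$ be the flow of $y'=-y^2$. We define
\begin{align*}
Z&=\{f:\br{Wf}=0\text{ for every word }W\},\\
Z_0&=\Big\{f:\br{N_{a_n}P_{t_n}\cdots P_{t_1}N_{a_0}f}=0\text{ for all }n,t_i,a_i\text{ with }\|f\|_\infty\textstyle\sum|a_i|<1\Big\}.
\end{align*}
The expression defining $Z_0$ is real-analytic in $(a_i)$ on the indicated convex set, so it suffices to check that it vanishes for small positive $a_i$. We have $N_aN_b=N_{a+b}$ and $N_a(\lambda y)=\lambda N_{\lambda a}(y)$. Hence $Z_0$ is invariant under $P_t$, under multiplication by scalars, and under $f\mapsto N_af$ when $|a|\|f\|_\infty<1$.

\begin{lemma}[Pulses]\label{lem:pulse}
If the patients are equivalent, then $u_0\in Z_0$.
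\end{lemma}

\begin{proof}
Let $a_i>0$ and $\sum t_i<T$. Choose $k$ so that $\rho e^{\rho t}k$ equals $a_0/\epsilon,\dots,a_n/\epsilon$ on intervals of length $\epsilon$ and vanishes elsewhere. Let the first interval start at $0$, and let the gaps be $t_1,\dots,t_n$. On one such interval, with initial value $f$ and rescaled time $s\in[0,1]$, Eq.~\eqref{eq:v} reads
\[
v(s)=P_{\epsilon s}f-a_i\int_0^sP_{\epsilon(s-s')}[v(s')^2]\,ds'.
\]
For $\epsilon=0$ the solution is $N_{a_is}f$. Strong continuity and Gr\"onwall's inequality give convergence in $L^1$ as $\epsilon\to0$. So Lemma~\ref{lem:forms} yields $\br{N_{a_n}P_{t_n}\cdots N_{a_0}u_0}=0$. Each Taylor coefficient of this expression in $(a_i)$ is analytic in the times $t_i>0$. This removes the restriction $\sum t_i<T$.
\end{proof}

A \emph{polynomial functional} is a map $f\mapsto\br{F(f)}$, where $F(f)$ is built from $f$ by finitely many linear combinations, products and operators $P_t$. Its derivative at a bounded function extends continuously to $L^1$. By dominated convergence, the chain rule holds along curves that are bounded in $L^\infty$ and differentiable in $L^1$.

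\begin{lemma}[Tangent Directions]\label{lem:tangent}
Suppose that a polynomial functional $\Theta$ vanishes on $Z_0$. Let $v=P_sf$ with $f\in Z_0$ and $s>0$. Then $\Theta'(v)[v^i\Gamma(v)]=0$ for every integer $i\ge0$.
\end{lemma}

\begin{proof}
For small $a$, the curve $\epsilon\mapsto N_{-a}P_\epsilon N_av$ lies in $Z_0$. By \eqref{eq:chain}, its right derivative at $0$ in $L^1$ is
\[
Lv-\frac{2a}{1+av}\,\Gamma(v).
\]
So $\Theta'(v)$ annihilates this function. Now expand in powers of $a$.
\end{proof}

\begin{theorem}[Arbitrary Reactions]\label{thm:words}
If the patients are equivalent, then $u_0\in Z$. In particular $|\Omega_1|=|\Omega_2|$.
\end{theorem}

\begin{proof}
Call a word \emph{normalized} if every $G_i$ is a polynomial with $G_i(0)=0$ and $G_i'(0)=1$. We claim that $\br{Wf}=0$ for normalized $W$ and $f\in Z_0$. We use induction on the number of heat steps. If there are none, expand $\br{N_af}=0$ in $a$ to get $\br{f^i}=0$ for all $i\ge1$.

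For the inductive step, write $W=\widetilde W\circ P_t\circ G$ and set
\[
\Theta_r(f)=\br{\widetilde WP_rG(f)}=\sum_{m\ge1}\Theta_{r,m}(f),\qquad r\ge0,
\]
where $\Theta_{r,m}$ is homogeneous of degree $m$. The word $\widetilde W\circ G$ has fewer heat steps, so $\Theta_0$ vanishes on $Z_0$. Since $Z_0$ is a cone, so does each $\Theta_{0,m}$.

Let $f\in Z_0$, $0<s<t$ and $v=P_sf$. By \eqref{eq:chain},
\[
\frac{d}{ds}P_{t-s}G(P_sf)=-P_{t-s}[G''(v)\Gamma(v)].
\]
Near $0$ we have $h(y):=G''(y)/G'(y)=\sum_ih_iy^i$. For small $\lambda$ it follows that
\[
\frac{d}{ds}\Theta_{t-s}(\lambda P_sf)=-\Theta_{t-s}'(\lambda v)\big[h(\lambda v)\,\lambda^2\Gamma(v)\big].
\]
Comparing coefficients of $\lambda^m$ gives
\begin{equation}\label{eq:triangular}
\frac{d}{ds}\Theta_{t-s,m}(P_sf)=-\sum_{i=0}^{m-2}h_i\,\Theta'_{t-s,\,m-i-1}(v)\big[v^i\Gamma(v)\big].
\end{equation}
Only degrees below $m$ occur on the right. Suppose that $\Theta_{r,m'}$ vanishes on $Z_0$ for all $r$ and all $m'<m$. Then the right side of \eqref{eq:triangular} is zero by Lemma~\ref{lem:tangent}. Letting $s$ tend to $0$ and to $t$, we get $\Theta_{t,m}(f)=\Theta_{0,m}(P_tf)=0$. Induction on $m$ proves the claim.

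Next let $W$ be a polynomial word. Put $\beta_{-1}=0$ and $\beta_i=G_i(\beta_{i-1})$, and assume $G_i'(\beta_{i-1})\ne0$ for all $i$. Affine maps commute with $P_t$, so $W$ equals $\beta_n$ plus a multiple of a normalized word. Hence
\[
\br{Wf}=W(0)\br{1}\qquad\text{for }f\in Z_0.
\]
By the Weierstrass theorem, this identity extends to every word. Apply it to $f=u_0$ and $Wf=\min(1,NP_1f)$, and let $N\to\infty$. Since $P_1u_0>0$, we obtain $\br{1}=0$. Therefore $u_0\in Z$.
\end{proof}

\section{Classification of Equivalent Patients}\label{sec:class}

Each function in $Z$ has the same distribution on $\Omega_1$ as on $\Omega_2$. To match points of the two domains we need joint distributions of several functions, although a word carries only one function at a time.

\begin{definition}
A $\sigma$-algebra $\F$ on $X$ is \emph{balanced} if $L^\infty(\F)\subset Z$. A family $\mathcal S$ of measurable real functions is balanced if $\sigma(\mathcal S)$ is.
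\end{definition}

\begin{lemma}[Balanced Families]\label{lem:closure}\leavevmode
\begin{enumerate}
\item[(a)] $Z$ is invariant under words and closed under weak-$*$ limits of sequences.
\item[(b)] If $f\in Z$, then $\{f\}$ is balanced. A family is balanced if its finite subfamilies are. A limit in measure of balanced $n$-tuples is balanced.
\item[(c)] If $\F$ is balanced, then $U:f_1\mapsto f_2$, for $f\in L^\infty(\F)$, is an integral-preserving algebra isomorphism from $L^\infty(\F|_{\Omega_1})$ onto $L^\infty(\F|_{\Omega_2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Invariance is immediate. Words are continuous for bounded convergence in measure, so $Z$ is closed under such limits. If $f^n\in Z$ and $f^n\to f$ weak-$*$, then $P_sf^n\to P_sf$ in $L^2$ by compactness. Hence $P_sf\in Z$, and $s\to0$ gives $f\in Z$. This proves (a).

Bounded continuous functions of finitely many members of $\mathcal S$ are dense in $L^\infty(\sigma(\mathcal S))$ for bounded convergence in measure. So $\mathcal S$ is balanced exactly when all these functions lie in $Z$, which gives (b). Finally, $\br{f}=\br{f^2}=0$ for $f\in L^\infty(\F)$. Thus $U$ is well defined, injective and integral-preserving.
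\end{proof}

By (b) and Zorn's lemma, every balanced $\sigma$-algebra lies in a maximal one. To enlarge a balanced family, we use the damping of a fast oscillation by diffusion.

\begin{lemma}[Damping of Oscillations]\label{lem:osc}
If $v\in H^1_{\rm loc}(X)$ is real, then $e^{-i\omega v}P_{1/\omega^2}e^{i\omega v}\to e^{-\Gamma(v)}$ in $L^2(X)$ as $\omega\to\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:osc}.

\begin{lemma}[Adding the Gradient]\label{lem:grad}
If $\mathcal S$ is balanced and $v\in H^1_{\rm loc}(X)$ is $\sigma(\mathcal S)$-measurable, then $\mathcal S\cup\{\Gamma(v)\}$ is balanced.
\end{lemma}

\begin{proof}
Choose a sequence $\omega\to\infty$ along which $\cos2\omega v$ has a weak-$*$ limit $c$. This limit is $\sigma(\mathcal S)$-measurable. Since $\cos(2\omega v)\nabla v=\nabla\sin(2\omega v)/(2\omega)$ tends to $0$ in distributions, we have $c=0$ a.e.\ on $\{\nabla v\ne0\}$. Put
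\[
\psi=e^{-2\Gamma(v)}(1+c)=e^{-2\Gamma(v)}+c,\qquad 0\le\psi\le2.
\]

Let $\phi$ be any $\sigma(\mathcal S)$-measurable function with finitely many values, all in $4\mathbb Z$. Choose a continuous $G$ with $G(4n+y)=4n+2y^2$ for $n\in\mathbb Z$ and $|y|\le1$. The functions
\[
G\big(P_{1/\omega^2}(\phi+\cos\omega v)\big)
\]
belong to $Z$ and are uniformly bounded. By Lemma~\ref{lem:osc}, they differ by $o(1)$ in $L^2$ from
\[
G\big(\phi+e^{-\Gamma(v)}\cos\omega v\big)=\phi+e^{-2\Gamma(v)}(1+\cos2\omega v).
\]
Hence $\phi+\psi\in Z$ by Lemma~\ref{lem:closure}(a). Both $\phi$ and $\psi$ are functions of $\phi+\psi$, so the pair $(\phi,\psi)$ is balanced.

Every finite subfamily of $\mathcal S$ is a limit in measure of functions of such $\phi$. So $\mathcal S\cup\{\psi\}$ is balanced by Lemma~\ref{lem:closure}(b). Since $e^{-2\Gamma(v)}=\psi-c$, the lemma follows.
\end{proof}

For the rest of this section, $D_1$ and $D_2$ are constants. We measure lengths in $\Omega_j$ in units of $\sqrt{D_j}$, keeping the original measures. Then $L=\Delta$ and $\Gamma(v)=|\nabla v|^2$.

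In the next two lemmas, $\A$ is maximal among balanced families of real-analytic functions on $X$. By maximality, $\A$ contains every analytic function that is measurable with respect to a balanced $\sigma$-algebra containing $\sigma(\A)$. So $\A$ is an algebra. By Lemma~\ref{lem:grad} and polarization, it is closed under $(a,b)\mapsto\nabla a\cdot\nabla b$.

\begin{lemma}[Adding the Hessian]\label{lem:hess}
If $v\in\A$ and $H=\nabla^2v$, then $\tr H^2\in\A$.
\end{lemma}

\begin{proof}
We may assume that $v$ is nonconstant. It is then nonconstant on each $\Omega_j$, because $v_1$ and $v_2$ have the same distribution. So $O=\{\nabla v\ne0\}$ has full measure.

\emph{Step 1: approximate distance functions.} For $c\in\R$, write $s=v-c$ and define on $O$
\[
g_c=b_1s+b_2s^2+b_3s^3.
\]
Here $b_1=|\nabla v|^{-1}$, and $b_2,b_3$ are determined by
\begin{align*}
\nabla v\cdot\nabla b_1+2b_2|\nabla v|^2&=0,\\
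|\nabla b_1+2b_2\nabla v|^2+2b_1\nabla v\cdot\nabla b_2+6b_1b_3|\nabla v|^2&=0.
\end{align*}
Each $b_i$ is a polynomial in $|\nabla v|^{-1}$ with coefficients in $\A$, so it is $\sigma(\A)$-measurable. These choices give
\begin{equation}\label{eq:eikonal}
|\nabla g_c|^2=1+s^3R,
\end{equation}
where $R$ is a polynomial in $s$ with coefficients smooth on $O$.

Let $n=\nabla v/|\nabla v|$. On $\{v=c\}$, Eq.~\eqref{eq:eikonal} gives $(\nabla^2g_c)n=0$, and the tangential part of $\nabla^2g_c$ is that of $b_1H$. Therefore
\begin{equation}\label{eq:q}
q(x):=|\nabla^2g_c(x)|^2\Big|_{c=v(x)}=\frac{\tr H^2-2|Hn|^2+(n\cdot Hn)^2}{|\nabla v|^2}.
\end{equation}
Since $2H\nabla v=\nabla|\nabla v|^2$, both $|Hn|^2$ and $n\cdot Hn$ are $\sigma(\A)$-measurable. It thus suffices to show that $\A\cup\{q\}$ is balanced.

\emph{Step 2: a short heat step.} Take finitely many elements of $\A$ and a finite rectangular grid in their joint range, whose hyperplanes have null preimages. Let $\phi$ label the cells by distinct elements of $4\mathbb Z$. Then $\phi$ is locally constant on an open set $O'\subset O$ of full measure. For small $t$, put
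\[
\delta=t^{2/5},\qquad c(x)=\delta\lfloor v(x)/\delta\rfloor,\qquad w_t=P_t(\phi+g^t),
\]
where $g^t(x)$ is $g_{c(x)}(x)$ truncated to $[-1,1]$. Then $w_t\in Z\cap H^1$, and $w_t\to\phi$ in $L^2$. We claim that
\begin{equation}\label{eq:limit}
\frac{|\nabla w_t|^2-1}{t}\longrightarrow-2q\quad\text{in measure}.
\end{equation}

Fix a compact set $E\subset O'$ and a cutoff $\chi\in C_c^\infty(O')$ equal to $1$ near $E$. Let $r=t^{9/20}$. Since $\nabla v\ne0$ on $E$, the function $c(\cdot)$ is constant on the ball $B(x,r)$ for all $x\in E$ outside a set of measure $O(r/\delta)=o(1)$. Fix such an $x$, let $c=c(x)$, and put $\tilde g=\chi(\phi+g_c)$. All estimates below are uniform in $x$.

The bounded function $\phi+g^t-\tilde g$ vanishes on $B(x,r)$, and $r^2/t=t^{-1/10}$. The Gaussian bound and interior estimates therefore give $\nabla w_t(x)=\nabla P_t\tilde g(x)+O(t^2)$. Moreover,
\[
P_t\tilde g=\tilde g+t\Delta\tilde g+\int_0^t(t-t')P_{t'}\Delta^2\tilde g\,dt',
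\]
and $|\nabla P_{t'}f|\le K(t')^{-1/2}\|f\|_\infty$ on $E$. Hence, at $x$,
\[
\nabla w_t=\nabla g_c+t\nabla\Delta g_c+O(t^{3/2}).
\]
By \eqref{eq:eikonal}, $|\nabla g_c|^2=1+O(t^{6/5})$ at $x$. By Bochner's formula and \eqref{eq:eikonal},
\[
2\nabla g_c\cdot\nabla\Delta g_c=\Delta|\nabla g_c|^2-2|\nabla^2g_c|^2=-2q(x)+O(\delta).
\]
This proves \eqref{eq:limit}.

The pair $(w_t,(|\nabla w_t|^2-1)/t)$ is balanced by Lemma~\ref{lem:grad}. By Lemma~\ref{lem:closure}(b), so is $(\phi,q)$. Refining the grids shows that $\A\cup\{q\}$ is balanced.
\end{proof}

\begin{lemma}[Adding the Laplacian]\label{lem:lap}
If $v\in\A$, then $\Delta v\in\A$.
\end{lemma}

\begin{proof}
Let $S$ be the formal power series in $z$ that solves $\partial_zS=-\frac12|\nabla S|^2$ with constant term $v$. Its coefficients lie in $\A$, and the operator $\mathcal D=\partial_z+\nabla S\cdot\nabla$ preserves $\A[[z]]$. Put $\mathbf H=\nabla^2S$. Differentiating the equation twice gives $\mathcal D\mathbf H=-\mathbf H^2$, so
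\[
\mathcal D\tr\mathbf H^i=-i\tr\mathbf H^{i+1}.
\]
By Lemma~\ref{lem:hess} and polarization, $\tr\mathbf H^2\in\A[[z]]$. Hence $\tr\mathbf H^i\in\A[[z]]$ for every $i\ge2$. Taking constant terms, $\tr H^i\in\A$ for $i\ge2$, where $H=\nabla^2v$.

By the Stone--Weierstrass theorem, there are polynomials $p_n(y)$ divisible by $y^2$ that converge to $y$ locally uniformly. Thus $\Delta v=\lim_n\tr p_n(H)$ is $\sigma(\A)$-measurable, and so it belongs to $\A$.
\end{proof}

For a single patient, consider all functions obtained from $u_0$ by finitely many products and applications of the operators $P_t$. Let $\mathcal G$ be the $\sigma$-algebra they generate. We call $\mathcal R=L^\infty(\mathcal G)$ the \emph{reduced algebra} of the patient. It is invariant under $P_t$. It describes the model after lumping together the points at which all these functions agree.

\begin{theorem}[Classification]\label{thm:class}
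Two patients with constant diffusivities are equivalent if and only if $\rho_1=\rho_2$ and there is an integral-preserving algebra isomorphism $U:\mathcal R_1\to\mathcal R_2$ such that
\[
Uu_{0,1}=u_{0,2}\qquad\text{and}\qquad UP^1_t=P^2_tU\quad\text{for all }t\ge0.
\]
In that case $u_0$ is measurable with respect to a balanced $\sigma$-algebra $\F$ such that $L^2(\F)$ is invariant under $P_t$.
\end{theorem}

\begin{proof}
Suppose that the patients are equivalent. By Lemma~\ref{lem:forms}, $\rho_1=\rho_2$. By Theorem~\ref{thm:words}, $u_0$ is measurable with respect to a maximal balanced $\sigma$-algebra $\F$.

Let $f$ be any bounded function that generates $\F$. The function $P_1f$ belongs to $Z$ and is real-analytic on $X$. So it lies in a maximal family $\A$ as above, and Lemma~\ref{lem:lap} gives $\Delta^iP_1f\in\A$ for all $i$. Thus all derivatives at $s=1$ of the analytic curve $s\mapsto P_sf$ lie in the closed subspace $L^2(\sigma(\A))$. The whole curve then lies in that subspace, and so does its limit $f$. Hence $\sigma(\A)\supset\F$, and maximality gives $\sigma(\A)=\F$. We conclude that $P_sf$ is $\F$-measurable for all $s$.

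Modulo null sets, $\F$ is generated by a sequence of sets $A_1,A_2,\dots$. For any $A\in\F$, both $f=\sum_n3^{-n}1_{A_n}$ and $1_A+f$ generate $\F$. So $P_s1_A$ is $\F$-measurable, and $L^2(\F)$ is invariant. The map $U$ of Lemma~\ref{lem:closure}(c) therefore intertwines the semigroups. It also sends $u_{0,1}$ to $u_{0,2}$ and is an $L^2$ isometry, so it maps $\mathcal R_1$ onto $\mathcal R_2$.

Conversely, suppose that $\rho_1=\rho_2$ and that $U$ is given. It preserves all $L^{2n}$ norms, and hence the supremum norm. It therefore carries the Picard iterates of \eqref{eq:v} for the first patient to those for the second. Thus $Uu^1_C(t)=u^2_C(t)$, and $m^1_C=m^2_C$.
\end{proof}

\section{Uniqueness of the Patient}\label{sec:unique}

\subsection{Constant Diffusivity}

We now show that lumping causes no ambiguity in dimensions two and three. Throughout this subsection, $d\in\{2,3\}$, and the two patients are equivalent, with constant diffusivities, smooth boundaries and nonconstant scans. We keep the units in which $L=\Delta$.

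Let $\F$ be as in Theorem~\ref{thm:class}. From now on, $\A$ denotes the algebra of $\F$-measurable functions that are analytic on $X$ and smooth up to the boundary. Since $\Delta a=\lim_{t\to0}(P_ta-a)/t$ pointwise on $X$, this algebra is closed under $\Delta$, and hence under $(a,b)\mapsto\nabla a\cdot\nabla b$. The invariant space $L^2(\F)$ has an orthonormal basis of Neumann eigenfunctions $e_n\in\A$. At least one eigenvalue is nonzero, because the scans are nonconstant. An element of $\A$ that vanishes on an open set vanishes on one $\Omega_j$ by analyticity, and then on both because $\F$ is balanced.

\begin{lemma}[Local Congruence]\label{lem:local}
After a rigid motion of $\Omega_2$, there is a ball in $\Omega_1\cap\Omega_2$ on which $(e_n)_1=(e_n)_2$ for all $n$.
\end{lemma}

\begin{proof}
Let $\ell$ be the largest integer for which some $y=(y^1,\dots,y^\ell)\in\A^\ell$ has Gram determinant $\det(\nabla y^i\cdot\nabla y^m)\not\equiv0$. Then $1\le\ell\le d$. The determinant is nonzero on an open set $X'$ of full measure. Cover $X'$ by countably many open sets $V$ on which $y$ is a submersion with connected fibers onto a ball $B_V$. By maximality of $\ell$, each $a\in\A$ has the form $a^V\circ y$ on $V$, with $a^V$ analytic.

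Let $\pi:X\to\R^{\mathbb N}$ list the functions $e_n$, $y^i$, $\nabla y^i\cdot\nabla y^m$ and $\Delta y^i$. The set $\pi(X'\cap\Omega_2)$ is $\sigma$-compact. Its preimage belongs to $\F$ and has full measure in $\Omega_2$, so it has full measure in $\Omega_1$. Hence there are sets $V_j\subset\Omega_j$ of the cover such that $\pi(x)\in\pi(V_2)$ for a set of $x\in V_1$ of positive measure. The analytic maps $\pi^{V_1}$ and $\pi^{V_2}$ then agree on a set of positive measure, and therefore on a ball $B$.

Over $B$, both restrictions of $y$ are Riemannian submersions onto the same metric $g$, given by $g^{im}=\nabla y^i\cdot\nabla y^m$. They also have the same functions $\Delta y^i$. It suffices to find a local isometry from $V_1$ to $V_2$ over $B$ that commutes with $y$, since it will extend to a rigid motion.

\emph{Case $\ell=d$.} Both restrictions of $y$ are local isometries, and we compose one with the inverse of the other.

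\emph{Case $\ell=d-1$.} The argument is a local form of one for one-dimensional metric foliations \cite{GG}. On either $V_j$, let $\tau$ be a unit one-form vanishing on the gradients of the $y^i$. Write
\[
d\tau=\kappa\wedge\tau+\beta,
\]
where the one-form $\kappa$ and the two-form $\beta$ are horizontal. The volume form is $\mathrm{vol}_g\wedge\tau$, so $\Delta y^i=\Delta_gy^i+\kappa(\nabla y^i)$. Hence $\kappa$ is a form on $B$, and it is the same for both patients.

If $d=2$, then $\beta=0$. If $d=3$, write $\beta=b\,\mathrm{vol}_g$. O'Neill's formula \cite{ONeill} for a submersion with flat total space states that $g$ has Gauss curvature $\frac34b^2$. Shrink $B$ so that this curvature is either positive or identically zero, and choose the sign of $\tau$ so that $b\ge0$. Then $\beta$ too is a form on $B$, the same for both patients.

Now $0=d^2\tau=d\kappa\wedge\tau$, so $\kappa=d\varphi$ on $B$. It follows that $d(e^{-\varphi}\tau)=e^{-\varphi}\beta=d\gamma$ for a one-form $\gamma$ on $B$. Thus locally $\tau=e^\varphi(d\vartheta+\gamma)$ for a function $\vartheta$. In the coordinates $(y,\vartheta)$, both Euclidean metrics equal $g+e^{2\varphi}(d\vartheta+\gamma)^2$. This gives the isometry.

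\emph{Case $\ell=1$, $d=3$.} Replace $y$ by an arclength parameter $r$ on $B$. Then $|\nabla r|=1$ and $\Delta r=h(r)$, with the same $h$ for both patients. The principal curvatures of $\{r=0\}$ have sum $h(0)$ and sum of squares $-h'(0)$. So they are constant and the same for both patients. A surface in $\R^3$ with constant principal curvatures is part of a plane, a sphere or a round cylinder \cite{LC}. Hence a rigid motion matches the two surfaces locally, together with their signed distances $r$.
\end{proof}

The next lemma describes the only way in which a local congruence can fail to extend.

\begin{lemma}[Interior Neumann Surfaces]\label{lem:fold}
Let $\Sigma\subset\Omega_j$ be a connected smooth hypersurface on which $\partial_na=0$ for every $a\in\A$. Then $\Sigma$ contains a line segment.
\end{lemma}

\begin{proof}
All gradients $\nabla a$ are tangent to $\Sigma$. Let $\nu\le2$ be the largest dimension of their span at a point of $\Sigma$.

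Suppose $\nu=2$. Differentiate $n\cdot\nabla a=0$ along $\nabla b$ and symmetrize. The second fundamental form then satisfies $2\,\mathrm{II}(\nabla a,\nabla b)=\pm\partial_n(\nabla a\cdot\nabla b)=0$. So an open part of $\Sigma$ is flat.

Suppose $\nu=1$, and work near a point of $\Sigma$ where some $\nabla a\ne0$. On $\Sigma$, the vector $2(\nabla^2a)\nabla a=\nabla|\nabla a|^2$ is parallel to $\nabla a$. So the integral curves of $\nabla a$ in $\Sigma$ are straight.

Suppose $\nu=0$. Then every element of $\A$ is constant on $\Sigma$ and has zero gradient there. Take a nonzero $e\in\A$ with $\Delta e=-\lambda e$ and $\lambda>0$. Its value $c$ on $\Sigma$ is nonzero, by uniqueness for the Cauchy problem, so we may normalize $c=-1/\lambda$. In terms of the signed distance $r$ to $\Sigma$,
\[
e=c+\tfrac12r^2+\beta_3r^3+\beta_4r^4+O(r^5),
\]
where $\beta_3$ and $\beta_4$ are functions on $\Sigma$. The function
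\[
b=|\nabla e|^2-2(e-c)=4\beta_3r^3+(9\beta_3^2+6\beta_4)r^4+O(r^5)
\]
belongs to $\A$. On $\Sigma$ we have $\partial_r\Delta b=24\beta_3$, so $\beta_3=0$. Then $\Delta^2b=144\beta_4$ on $\Sigma$, so $\beta_4$ is constant.

If $\kappa_i$ are the principal curvatures of $\Sigma$, then $\Delta r=\sum\kappa_i-r\sum\kappa_i^2+O(r^2)$. The terms of orders $r$ and $r^2$ in $\Delta e=-\lambda e$ give
\[
\sum\kappa_i=0,\qquad\sum\kappa_i^2=12\beta_4+\lambda/2.
\]
So the principal curvatures are constant with sum zero. By the classification quoted above, $\Sigma$ is flat.
\end{proof}

\begin{theorem}[Uniqueness of the Patient]\label{thm:main}
Let $d\in\{2,3\}$. Consider two patients with constant diffusivities and nonconstant scans. Assume that $\partial\Omega_1$ and $\partial\Omega_2$ are smooth and contain no line segment. If any of the conditions of Lemma~\ref{lem:forms} holds, then the patients are congruent.
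\end{theorem}

\begin{proof}
Position the rescaled domains as in Lemma~\ref{lem:local}, and let $O$ be the component of $\Omega_1\cap\Omega_2$ that contains the ball. By analyticity, $(e_n)_1=(e_n)_2$ on $O$. Hence $f_1=f_2$ on $O$ for every $f\in L^2(\F)$.

Suppose that $O\ne\Omega_1$. Then there is a point of $\partial O$ in $\Omega_1$, and it must lie on $\partial\Omega_2$. Choose a neighborhood $V\subset\Omega_1$ of this point such that $V\cap\Omega_2$ and $\Sigma=V\cap\partial\Omega_2$ are connected. Then $V\cap\Omega_2\subset O$.

For $a\in\A$, the function $(P_ta)_2$ satisfies the Neumann condition on $\Sigma$. It agrees with $(P_ta)_1$ on $O$, so $\partial_n(P_ta)_1=0$ on $\Sigma$. As $t\to0$, $(P_ta)_1\to a_1$ in $C^1_{\rm loc}(\Omega_1)$. Hence $\partial_na_1=0$ on $\Sigma$. By Lemma~\ref{lem:fold}, $\partial\Omega_2$ contains a segment, which is a contradiction.

So $O=\Omega_1$, and by symmetry $O=\Omega_2$. The rescaled domains and scans therefore coincide. In the original units this gives $|\Omega_1|D_1^{-d/2}=|\Omega_2|D_2^{-d/2}$. Theorem~\ref{thm:words} now yields $D_1=D_2$, and Lemma~\ref{lem:forms} gives $\rho_1=\rho_2$.
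\end{proof}

\subsection{Variable Diffusivity}

Lemma~\ref{lem:grad} needs no regularity of $D$. It therefore applies to the full class of coefficients in \cite{Lee}.

\begin{definition}
A scan $u_0$ is \emph{resolving} for $(\Omega,D)$ if the Lebesgue $\sigma$-algebra is the only $\sigma$-algebra $\mathcal G$ on $\Omega$ with the following two properties: $u_0$ is $\mathcal G$-measurable, and $\Gamma(v)$ is $\mathcal G$-measurable whenever $v\in H^1\cap L^\infty$ is.
\end{definition}

For data that are smooth up to the boundary, it is enough that $u_0,\Gamma(u_0),\Gamma(\Gamma(u_0)),\dots$ separate points outside a null set.

\begin{lemma}[Generic Scans]\label{lem:generic}
For every $(\Omega,D)$, the resolving scans contain a dense $G_\delta$ subset of the nonnegative cone of $H^1(\Omega)\cap L^\infty(\Omega)$.
\end{lemma}

The proof is in Appendix~\ref{app:generic}.

\begin{theorem}[Uniqueness for Measurable Diffusivity]\label{thm:rough}
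In any dimension, two equivalent patients with resolving scans are congruent.
\end{theorem}

\begin{proof}
Let $\F$ be a maximal balanced $\sigma$-algebra for which $u_0$ is measurable. For $v\in L^\infty(\F)$ we have $\br{(P_tv)^2}=0$, that is,
\begin{equation}\label{eq:norms}
\|P^1_tv_1\|_{L^2}=\|P^2_tv_2\|_{L^2}\qquad(t\ge0).
\end{equation}
By the spectral theorem, $v_1\in H^1$ if and only if $v_2\in H^1$. In that case $\Gamma(v)$ is $\F$-measurable, by Lemma~\ref{lem:grad} and maximality. Since the scans are resolving, $\F|_{\Omega_j}$ is the Lebesgue $\sigma$-algebra for $j=1,2$.

The map $U$ of Lemma~\ref{lem:closure}(c) thus extends to a unitary operator from $L^2(\Omega_1)$ to $L^2(\Omega_2)$. By \eqref{eq:norms}, it intertwines the semigroups. We finish in the spirit of \cite{Arendt}. The operator $U$ preserves products and the energy $\mathcal E(f,h)=\int D\nabla f\cdot\nabla h$. It therefore preserves $\Gamma$, because
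\[
2\int f\,\Gamma(v)=2\mathcal E(v,fv)-\mathcal E(v^2,f)\qquad(f,v\in H^1\cap L^\infty).
\]
Let $\Phi=(Ux_1,\dots,Ux_d)$. By density of polynomials, $\Phi$ preserves measure and $Uf=f\circ\Phi$. Hence
\[
D_2\,\nabla\Phi\,\nabla\Phi^{\mathsf T}=(D_1\circ\Phi)\,I.
\]
So $\Phi$ is Lipschitz, and the same construction for $U^{-1}$ gives a Lipschitz inverse. By invariance of domain, $\Phi(\Omega_2)=\Omega_1$. Preservation of measure gives $|\det\nabla\Phi|=1$ a.e. Therefore $D_2=D_1\circ\Phi$, and $\nabla\Phi$ is orthogonal a.e. Both $\Phi$ and $\Phi^{-1}$ are then locally $1$-Lipschitz. So $\Phi$ is a local isometry of a connected domain, and hence a rigid motion.
\end{proof}

\subsection{Examples}

Restrictions on the scan, the boundary and the dimension are all needed in Theorem~\ref{thm:main}.

\textbf{Constant scans.} If $u_0$ is constant, then $\J_\alpha$ depends only on $u_0$, $\rho$ and $|\Omega|$.

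\textbf{Flat sides.} Fix $\rho$ and a profile $f$ on $(0,1)$. For $a>0$, take $\Omega=(0,a)\times(0,1/a)$, $D=a^2$ and $u_0=f(x_1/a)$. All these patients are equivalent, so the theorem does not extend to all Lipschitz domains.

\textbf{High dimension.} Ferus, Karcher and M\"unzner \cite{FKM} constructed two incongruent isoparametric families in $S^{15}$ with multiplicities $(4,3)$. Their defining quartic forms $F_1,F_2$ on $\R^{16}$ are not related by an orthogonal map, and both satisfy $|\nabla F_j|^2=16|x|^6$ and $\Delta F_j=-8|x|^2$. On functions of $r=|x|$ and $s=F_j/r^4$, the Laplacian is
\[
\partial_r^2+\frac{15}{r}\partial_r+\frac1{r^2}\Big(16(1-s^2)\partial_s^2-(8+72s)\partial_s\Big)
\]
for both $j$. Applying its angular part to the powers of $s$ and integrating shows that $s$ has the same distribution on the sphere for both $j$. On the unit ball, with equal $D$ and $\rho$, the scans $1+F_1$ and $1+F_2$ therefore produce the same function of $(r,s,t)$ and the same loads. These patients are equivalent but not congruent.

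\section{Conclusion}

The dosing problem of \cite{Lee} has a spatially uniform control and a spatially averaged objective. Under the hypotheses of Theorem~\ref{thm:main}, it nevertheless encodes the whole patient. Within that class, no summary of the geometry and scan that merges two incongruent patients can reproduce the objective, or the optimal doses for all time-dependent weights. For constant diffusivity in general, Theorem~\ref{thm:class} identifies exactly what is lost.

These are exact uniqueness statements, and they use the response to all admissible doses. We prove no stability estimate, so coarse models may still give nearly optimal doses. We also leave open the classification for variable diffusivity with non-resolving scans, and the case of smooth boundaries that contain segments.

\appendix
\section{Proofs of the Lemmas}

\subsection{Damping of Oscillations}\label{app:osc}

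\begin{proof}[Proof of Lemma~\ref{lem:osc}]
The operator $A_\omega=-\omega^{-2}e^{-i\omega v}Le^{i\omega v}$ is self-adjoint and nonnegative. Fix $\lambda>0$ and $f\in L^\infty(X)$, and put $\phi_\omega=(\lambda+A_\omega)^{-1}f$. The Markov property gives $|\phi_\omega|\le\|f\|_\infty/\lambda$. The energy estimate shows that
\[
\zeta_\omega=\omega^{-1}e^{-i\omega v}\nabla(e^{i\omega v}\phi_\omega)=\omega^{-1}\nabla\phi_\omega+i\phi_\omega\nabla v
\]
is bounded in $L^2$. Suppose that $\phi_\omega\to\phi$ weak-$*$ along a subsequence. Then $\zeta_\omega\to i\phi\nabla v$ in distributions, and hence weakly in $L^2$.

Test the equation for $e^{i\omega v}\phi_\omega$ against $e^{i\omega v}\chi$, with $\chi\in C_c^\infty(X)$ real. This gives
\[
\lambda\int\phi_\omega\chi+\int D\,\zeta_\omega\cdot(\omega^{-1}\nabla\chi-i\chi\nabla v)=\int f\chi.
\]
In the limit, $(\lambda+\Gamma(v))\phi=f$. Thus $(\lambda+A_\omega)^{-1}\to(\lambda+\Gamma(v))^{-1}$ in the weak operator topology for every $\lambda>0$.

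The functions $s\mapsto(\lambda+s)^{-1}$ span a dense subspace of $C_0[0,\infty)$. So $h(A_\omega)\to h(\Gamma(v))$ weakly for every $h\in C_0[0,\infty)$. Taking $h(s)=e^{-s}$ gives weak convergence of $e^{-A_\omega}1$ to $e^{-\Gamma(v)}$. Taking $h(s)=e^{-2s}$ gives convergence of the norms. Hence the convergence is strong.
\end{proof}

\subsection{Generic Scans}\label{app:generic}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
On the nonnegative cone of $H^1\cap L^\infty$, define
\[
\varepsilon(u)=\inf_F\int_\Omega\big|x-F(\Gamma(u)(x))\big|\,dx,
\]
where $F:\R\to\R^d$ is bounded and continuous. Bounded Borel maps give the same infimum. The function $\varepsilon$ is upper semicontinuous. If $\varepsilon(u)=0$, then the coordinates are $\sigma(\Gamma(u))$-measurable, so $u$ is resolving. By Baire's theorem, it suffices to make $\varepsilon$ arbitrarily small by an arbitrarily small nonnegative perturbation.

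Fix $u$ and $\eta,\delta>0$. Partition $\Omega$, up to a null set, into finitely many open cells $E_i$ of diameter at most $\eta$. Choose pairwise disjoint open sets $I_i\subset\R$, each of which meets every interval of length $\theta\delta^2/4$.

Let $x_0\in E_i$ be a Lebesgue point of $(D,\nabla u)$, and let $\mathbf e$ be a fixed unit vector. For either sign, the range of
\[
b\mapsto D(x_0)\,|\nabla u(x_0)\pm b\,\mathbf e|^2,\qquad\delta\le b\le2\delta,
\]
is an interval of length at least $\theta\delta^2/4$. So there are $b_\pm\in[\delta,2\delta]$ for which both values lie in $I_i$.

On a small ball $B\subset E_i$ about $x_0$, take a fine nonnegative sawtooth in the direction $\mathbf e$, with slopes $b_+$ and $-b_-$. Let $h$ be the minimum of this sawtooth and $2\delta\operatorname{dist}(\cdot,\partial B)$. If first the ball and then the period are small enough, $\Gamma(u+h)\in I_i$ on all but a fraction $\eta$ of $B$.

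By Vitali's theorem, finitely many disjoint such balls cover $\Omega$ up to measure $\eta$. Extend $h$ by zero. Then $h\ge0$ and $\|h\|_{W^{1,\infty}}=O(\delta)$. Choosing $F$ to map each $I_i$ to a point of $E_i$ gives $\varepsilon(u+h)\le K\eta$, where $K$ depends only on $\Omega$.
\end{proof}

\end{document}
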